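# Tight Error Floors for Strongly Convex Learning with an Arbitrary Number of Sign-Flipping Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

ByGARS++ tolerates any number of workers that multiply their gradients by stationary random noise, provided that some multiplier has nonzero mean. We determine how far this guarantee can be extended when the multipliers are signs. We consider smooth strongly convex objectives, an unknown gradient noise law, and fresh mini-batches of a fixed size $b$. When at least half of the workers may choose their signs arbitrarily, an unlimited number of messages is worth $\Theta(b)$ trusted samples for noise of finite variance and $\Theta(b^2)$ trusted samples for sub-exponential noise. For sub-Gaussian noise and $b\ge9$, any accuracy can be reached with no benign worker and no trusted data. In the sub-exponential case, with fewer than $b$ trusted samples and the other problem parameters fixed, getting within a constant factor of the floor takes $b^{\Theta(\log b)}$ messages. The lower bounds apply to every algorithm, and they also hold when all workers simply toss fair coins. The upper bounds are dimension-free but not computationally efficient. They rest on theorems of Cartan and Green about holomorphic curves.

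## 1 Introduction

In distributed training, a server updates a model with gradients that it cannot verify. Most defenses against Byzantine workers need a benign majority [2–5]. Regatti, Chen and Gupta [1] observed that no such majority is needed if the attackers only multiply their gradients by scalars. Their algorithm ByGARS++ uses auxiliary data to learn a possibly negative weight for each worker. In their experiments, it recovers attack-free accuracy even when every worker reverses its gradient.

Their convergence theorem gives no rate. It assumes that the multipliers of worker $j$ are i.i.d. with mean $\kappa_j$, and that $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_m)\neq0$. Attackers can violate the last condition by choosing each sign with a fair coin, after which ByGARS++ has zero drift. Yet such an attack destroys only one bit of each message, so a better server might still converge. We show that the answer depends on the batch size and on the tails of the gradient noise (Table 1).

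**Table 1.** Optimal excess loss with unlimited rounds and no auxiliary data, when at least half of the workers may flip signs. Here $\sigma$ is the noise scale and $\mu$ is the strong convexity parameter.

| Gradient noise | Error floor | Equivalent number of trusted samples |
|---|---|---|
| Finite variance | $\Theta(\sigma^2/(\mu b))$ | $\Theta(b)$ |
| Sub-exponential | $\Theta(\sigma^2/(\mu b^2))$ | $\Theta(b^2)$ |
| Sub-Gaussian, $b\ge9$ | $0$ | unbounded |

The reason is that the attacker changes the sign of a *sum of $b$ independent terms*. If one sample gradient has characteristic function $\varphi$, then the server can still learn $\varphi(t)^b+\varphi(-t)^b$. Two noise laws that look the same to the server therefore give four $b$-th powers with sum zero. For sub-Gaussian noise, these are powers of entire functions, and this Fermat equation has only trivial solutions. For sub-exponential noise, the functions need only be analytic in a strip. Nontrivial solutions then exist, but they can change the magnitude of the mean by only $O(\sigma/b)$.

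**Our Contributions:** Let the server have $n$ auxiliary samples and run $T$ rounds with $m$ workers, so that it receives $N=mT$ messages.

1. Within the attack model of [1], and for sub-exponential noise, every algorithm has worst-case excess loss $\Omega\big(\sigma^2/(\mu(n+b^2+bT\|\boldsymbol\kappa\|^2))\big)$. With finite auxiliary data, no algorithm can therefore drop the condition $\boldsymbol\kappa\ne0$ for this noise class.
2. The same floor can be forced by $\lceil m/2\rceil$ attackers whose signs depend on their own gradients, while all other workers are benign.
3. We give an algorithm that attains each entry of Table 1 against any number of colluding sign-flipping attackers.
4. For sub-exponential noise and $n<b$, after a burn-in, the optimal error is $\frac{\sigma^2}{\mu b^2}\exp(\Theta(\log^2b/\log N))$ up to constant factors. No number of messages polynomial in $b$ reaches the floor.

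## 2 Related Work

**Byzantine SGD with a benign majority:** Robust aggregation is studied in [2, 3], and recent tight error bounds for SGD with robust aggregators appear in [6]. With fresh, identically distributed data, using the history of the workers removes the error floor [4, 5]. The analysis of the median in [3] has a skewness term of order $1/b$ in the gradient error. That term is an upper bound for one estimator, whereas our floor applies to all algorithms.

**Byzantine SGD without a benign majority:** Auxiliary data is used to filter workers in [7, 8] and to weight them in [1]. Building on semi-verified learning [9], Liu et al. [10] obtain minimax rates for high-dimensional mean estimation under arbitrary corruptions. Their error contains a term of order $n^{-1/2}$ however much data the workers have. Their lower bound lets attackers replace messages freely, so it does not apply to sign flips. We know of no earlier result on the optimal dependence on the batch size under sign flips.

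**Estimation up to sign:** With Gaussian noise, estimating a mean from unsigned observations is a mixture problem and has no floor; see [11]. Braverman, Mallows and Shepp [12] study whether the first absolute moments of *all* partial sums determine a law; see [13] for a recent negative answer in the Gaussian case. We instead observe the unsigned law of *one* partial sum.

**Techniques:** Our lower bounds use moment matching, as in [11], and perturb a Lévy measure to align two characteristic functions, as do Jacod and Reiss [14]. Analyzing an estimator through a modulus of continuity follows Donoho and Liu [15]. Lemma 1 combines Borel's classical elimination argument with Cartan's form of a theorem of Bloch [16, 17, 19].

## 3 Problem setup

The goal is to minimize $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$ over $\mathbb R^d$, where $f(\cdot,z)$ is continuously differentiable and $\mathbb E\nabla f(w,z)=\nabla F(w)$. The server does not know $\mathcal D$. It holds $n\ge0$ independent samples from $\mathcal D$, which it may use in any way.

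In each of $T$ rounds, the server broadcasts a point $w$. Worker $j$ draws $b$ fresh samples, computes their average gradient $\tilde h_j$ at $w$, and sends a message $h_j$. A benign worker sends $h_j=\tilde h_j$. Finally, the server outputs $\hat w$, whose excess loss is $F(\hat w)-F_*$.

Write $\xi=\nabla f(w,z)-\nabla F(w)$. We consider three noise classes, each defined by a bound that holds at every $w$:

$$\text{(V)}\ \ \mathbb E\|\xi\|^2\le\sigma^2,\qquad \text{(E)}\ \ \mathbb Ee^{\|\xi\|/\sigma}\le2,\qquad \text{(G)}\ \ \mathbb Ee^{\|\xi\|^2/\sigma^2}\le2 .$$

Each implies $\mathbb E\|\xi\|^2\le2\sigma^2$. Our lower bounds use two attacks.

- **Coin attack.** Worker $j$ multiplies its gradients by i.i.d. signs of mean $\kappa_j\in[-1,1]$, independent of everything else. For $\boldsymbol\kappa\ne0$, this is a case of Assumption 2 of [1].
- **Half attack.** At most $\lceil m/2\rceil$ workers choose their signs as randomized functions of $w$ and their own gradient. The others are benign.

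We write $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$, which satisfies the triangle inequality. Outside the appendix, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Algorithm

The algorithm makes no attempt to identify attackers. It estimates each gradient up to sign, and uses smoothness to keep the signs consistent between iterates.

### 4.1 Estimating a gradient up to sign

Rescale the messages so that $\sigma=1$. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ whose mean has norm at most $312$ and whose centered version lies in the given noise class. For $P\in\mathcal P_d$ with characteristic function $\varphi_P$, put

$$\Psi_P(t)=\operatorname{Re}\big(\varphi_P(t)^b\big),\qquad \|t\|\le 1/(320b).$$

Fix a sequence in $\mathcal P_d$ whose functions $\Psi_P$ are dense among all such functions in the supremum norm. The procedure $\mathrm{Estimate}(w)$ collects $M$ messages $h_1,\dots,h_M$ at $w$ and has two stages.

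1. Find a message $v$ such that $\operatorname{dist}(v,h_j)\le8/\sqrt b$ for more than half of the $j$. If the class is (V), or if $\|v\|\ge300$, return $v$.
2. Otherwise, form $\hat\Psi(t)=\frac1M\sum_j\cos\langle t,bh_j\rangle$. Return the mean of the first $P$ in the sequence with $\|\Psi_P-\hat\Psi\|_\infty\le10M^{-1/4}$.

If a required choice does not exist, the procedure returns $0$.

### 4.2 Sign-Blind Descent

**Algorithm 1: Sign-Blind Descent** (inputs $w_0,\varepsilon,K,M$)

1. Set $v\leftarrow\mathrm{Estimate}(w_0)$.
2. Make two passes from $w_0$, one with $v_0=v$ and one with $v_0=-v$. In each pass, for $t=0,\dots,K-1$:
   - If $t\ge1$, set $v_t\leftarrow\pm\mathrm{Estimate}(w_t)$, with the sign chosen so that $\langle v_t,v_{t-1}\rangle\ge0$.
   - If $\|v_t\|\le21\varepsilon$, stop and return $w_t$.
   - Set $w_{t+1}\leftarrow w_t-v_t/(2L)$, where $L$ is the smoothness constant of $F$.
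3. If neither pass stopped, return $w_0$.

## 5 Lower Bounds and Convergence

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, and $F(w_0)-F_*\le\Delta$. The server knows $\mu,L,\Delta,\sigma,b$ and the noise class.

**Assumption 2.** Every message satisfies $h_j\in\{\tilde h_j,-\tilde h_j\}$. The signs may depend on the instance and on everything generated up to and including the current round.

Both lower bounds hold for all $\mu,\sigma>0$, on instances satisfying Assumption 1 with $d=1$, $L=2\mu$, $w_0=0$ and $\Delta=\sigma^2/\mu$.

**Theorem 1 (Error floor).** *Let $\beta=b$ for class (V) and $\beta=b^2$ for class (E). For all $m,T,b\ge1$, $n\ge0$ and $\boldsymbol\kappa\in[-1,1]^m$, and for every algorithm, even one that knows $\boldsymbol\kappa$, there is an instance in the class on which the coin attack gives*

$$F(\hat w)-F_*\ \ge\ \frac{c\,\sigma^2}{\mu\,(n+\beta+bT\|\boldsymbol\kappa\|^2)}$$

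*with probability at least $1/4$. The same holds for a half attack, with the term $bT\|\boldsymbol\kappa\|^2$ deleted.*

**Theorem 2 (Slow approach to the floor).** *Let $N=mT\ge b\ge2$ and $n<b^2$. For every algorithm, there is an instance in class (E) on which the coin attack with $\boldsymbol\kappa=0$ gives*

$$F(\hat w)-F_*\ \ge\ \frac{c\,\sigma^2}{\mu b^2}\left(\frac{b^2}{n+1}\right)^{\frac{\log b}{13\log N}}$$

*with probability at least $1/4$. The same holds for a half attack.*

**Theorem 3 (Convergence).** *Suppose Assumptions 1 and 2 hold. Let $K=1+\lceil\frac{3L}{2\mu}\log(1+L\Delta b^2/\sigma^2)\rceil$ and suppose $M=m\lfloor T/(2K)\rfloor\ge2$. With a suitable $\varepsilon$ and no auxiliary data, Algorithm 1 uses at most $T$ rounds. With probability at least $1-4Ke^{-\sqrt M/4}$, it achieves*

$$F(\hat w)-F_*\le\frac{C\sigma^2}{\mu b}\quad\text{in class (V)},\qquad F(\hat w)-F_*\le\frac{C\sigma^2}{\mu b^2}\exp\Big(\frac{C\log^2b}{\log M}\Big)\quad\text{in class (E)}.$$

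*In class (G) with $b\ge9$, suitable $\varepsilon,K,M$ give any prescribed positive excess loss with any prescribed confidence below one. These choices do not depend on $d$ or $\mathcal D$.*

To compare the bounds, suppose $L\ge2\mu$, $\Delta\ge\sigma^2/\mu$, $n<b$, $T\ge2K$ and $N\ge\max(b,CK^2)$. Then $M\ge N/(4K)\ge\sqrt N$. The optimal excess loss in class (E), at confidence $4/5$, therefore lies between

$$\frac{c\sigma^2}{\mu b^2}\exp\Big(\frac{c\log^2b}{\log N}\Big)\qquad\text{and}\qquad\frac{C\sigma^2}{\mu b^2}\exp\Big(\frac{C\log^2b}{\log N}\Big).$$

We prove Theorem 3 here and the lower bounds in Section 6.

**Proof of Theorem 3.** Rescale so that $\sigma=1$, and define

$$\omega(\eta)=\sup\big\{\operatorname{dist}(\operatorname{mean}P,\operatorname{mean}Q):\ P,Q\in\mathcal P_1,\ \|\Psi_P-\Psi_Q\|_\infty\le\eta\big\}.$$

The main step is the following stability result, proved in Appendix A.

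**Lemma 1.** *Let $B\ge6$ and $0<\eta<1$. Let $H_1,\dots,H_4$ be holomorphic in the unit disc, with $H_j(0)=0$ and $|H_j|\le B$. If $|e^{H_1}+e^{H_2}-e^{H_3}-e^{H_4}|\le\eta$ on the real interval $[-1/B,1/B]$, then*

$$\delta:=\min_{i\in\{1,2\},\,j\in\{3,4\}}|H_i'(0)-H_j'(0)|\ \le\ \exp\Big(C+\frac{C\log^2B}{\log(1/\eta)}\Big).$$

**Lemma 2.** *In class (E), $\omega(15M^{-1/4})\le\frac Cb\exp(C\log^2b/\log M)$ for all $M\ge2$. In class (G) with $b\ge9$, $\omega(\eta)\to0$ as $\eta\to0$.*

*Proof.* In class (E), for complex $|t|\le1/2$ we have

$$|\mathbb Ee^{it\xi}-1|\le\sum_{j\ge2}|t|^j\,\mathbb E|\xi|^j/j!\le1/4 .$$

Thus $H_1(\zeta)=b\log\varphi_P(\zeta/2)$ is holomorphic in the unit disc and bounded by $B=160b$. So are $H_3(\zeta)=b\log\varphi_Q(\zeta/2)$, $H_2(\zeta)=H_1(-\zeta)$ and $H_4(\zeta)=H_3(-\zeta)$.

For real $\zeta$, the sum in Lemma 1 equals $2(\Psi_P-\Psi_Q)(\zeta/2)$. Also, $\delta=\frac b2\operatorname{dist}(\operatorname{mean}P,\operatorname{mean}Q)$. If $M\ge30^8$, apply Lemma 1 with $\eta=M^{-1/8}\ge30M^{-1/4}$. For smaller $M$, the trivial bound $\omega\le312$ suffices, since $\log b\le1+\log^2b$.

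In class (G), the set $\mathcal P_1$ is weakly compact and the mean is continuous on it, by uniform integrability and Fatou's lemma. If $\omega(\eta)\not\to0$, a limiting pair $P,Q$ has $\Psi_P=\Psi_Q$ and means of different magnitudes. Their characteristic functions are entire, so

$$\varphi_P(t)^b+\varphi_P(-t)^b-\varphi_Q(t)^b-\varphi_Q(-t)^b=0\qquad(t\in\mathbb C).$$

We use Green's theorem [18], [19, Ch. VII]: if entire functions $u_0,\dots,u_p$, none identically zero, satisfy $\sum u_j^b=0$ with $b\ge p^2$, then they split into classes of proportional functions, and the $b$-th powers in each class sum to zero.

Take $p=3$ and absorb the minus signs into $b$-th roots of $-1$. Evaluation at $0$ shows that the class of $\varphi_P(t)$ contains a multiple of $\varphi_Q(t)$ or $\varphi_Q(-t)$. Since all characteristic functions equal $1$ at $0$, $\varphi_P(t)$ equals one of these two functions. The means then have equal magnitudes, a contradiction. ∎

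**Lemma 3.** *Let $g=\nabla F(w)$. Let $\varepsilon\ge12/\sqrt b$ in class (V), and $\varepsilon\ge\sqrt2\,\omega(15M^{-1/4})$ in the other classes. With probability at least $1-2e^{-\sqrt M/4}$, the output $v$ of $\mathrm{Estimate}(w)$ satisfies*

$$\operatorname{dist}(v,g)\le\max(\varepsilon,\|g\|/20).\tag{1}$$

*Proof.* By Chebyshev's inequality, $\|\tilde h_j-g\|\le4/\sqrt b$ with probability at least $7/8$. By Hoeffding's inequality, this holds for more than half of the $j$, except with probability $e^{-9M/32}$. The first stage then finds a message, and any message it finds has $\operatorname{dist}(v,g)\le12/\sqrt b$. This proves (1) if the procedure returns there. Otherwise $\|g\|\le312$, so the law $P_0$ of one sample gradient belongs to $\mathcal P_d$.

Because the cosine is even, $\hat\Psi$ is unaffected by the attack and has mean $\Psi_{P_0}$. Symmetrization and contraction [22], applied to the 1-Lipschitz function $\cos-1$, give

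$$\mathbb E\|\hat\Psi-\Psi_{P_0}\|_\infty\le\frac4{320b}\sqrt{\frac{\mathbb E\|b\tilde h_1\|^2}{M}}\le\frac4{\sqrt M}.$$

By McDiarmid's inequality, $\|\hat\Psi-\Psi_{P_0}\|_\infty\le5M^{-1/4}$ except with probability $e^{-\sqrt M/2}$. The second stage then finds a law $P$, and $\|\Psi_P-\Psi_{P_0}\|_\infty\le15M^{-1/4}$. Projecting both laws on any unit vector $u$ gives

$$\min\big(|\langle u,v-g\rangle|,|\langle u,v+g\rangle|\big)\le\omega(15M^{-1/4}).$$

If $v\ne\pm g$, choose $u$ at an angle of at most $\pi/4$ to both lines $\mathbb R(v-g)$ and $\mathbb R(v+g)$. This gives (1). ∎

We now analyze the descent. Take any $\varepsilon>0$ allowed by Lemma 3 and any $K\ge1+\frac{3L}{2\mu}\log(1+L\Delta/\varepsilon^2)$. There are at most $2K$ calls to $\mathrm{Estimate}$, each on fresh data. Hence all of them satisfy (1) with probability at least $1-4Ke^{-\sqrt M/4}$. Work on this event and write $g_t=\nabla F(w_t)$.

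If the algorithm stops at $w_t$, then $\|g_t\|\le23\varepsilon$, so the excess loss is at most $(23\varepsilon)^2/(2\mu)$. At a step where it does not stop, (1) gives $\|g_t\|>20\varepsilon$ and $\operatorname{dist}(v_t,g_t)\le\|g_t\|/20$.

Suppose that it never stops. In one of the two passes, the inequality $\|v_t-g_t\|\le\|g_t\|/20$ holds at $t=0$. If it holds at $t$, then smoothness gives

$$\|g_{t+1}-v_t\|\le\big(\tfrac12+\tfrac1{19}\big)\|v_t\|\le0.56\|v_t\|.$$

The correctly signed next estimate is then within $(0.56+1.56/20)\|v_t\|<\|v_t\|$ of $v_t$. It has positive inner product with $v_t$, so the algorithm selects it. The inequality therefore holds throughout this pass, and

$$F(w_{t+1})\le F(w_t)-\frac{\langle g_t,v_t\rangle}{2L}+\frac{\|v_t\|^2}{8L}\le F(w_t)-\frac{\|g_t\|^2}{3L}.$$

The excess loss contracts by a factor $1-2\mu/(3L)$ at each step, so it is at most $\varepsilon^2/L$ at $t=K-1$. Smoothness then gives $\|g_{K-1}\|^2\le2\varepsilon^2$, a contradiction.

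In classes (V) and (E), take $\varepsilon\ge1/b$ to be the bound supplied by Lemmas 2 and 3. In class (G), first choose $\varepsilon$ for the desired accuracy, then $K$, and then a sufficiently large $M$. ∎

## 6 Hard Instances

We construct two distributions $\mathcal D_+$ and $\mathcal D_-$ for a single loss $f$. Their minimizers differ, but their unsigned batch gradients have the same law, or nearly so, at every query point.

### 6.1 A perturbation hidden by the sign

Fix $a>0$ and let $s(x)=\max(a-|x|/3,0)$. Consider a family $(\psi_x)_{x\in\mathbb R}$ of functions that are holomorphic near the strip $|\operatorname{Im}t|\le1$, pointwise continuous in $x$, and identically zero for $|x|\ge3a$. We call it *$A$-admissible* if

$$\psi_x(0)=0,\qquad\psi_x'(0)=is(x),\qquad\psi_x(-t)=\overline{\psi_x(t)}\ \ (t\in\mathbb R),$$

and $|\psi_x(t)|\le Ae^{-(\operatorname{Re}t)^2/2}$ on the strip. For real $t$, put

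$$e_x(t)=\operatorname{Re}e^{ixt+\psi_x(t)}-\operatorname{Re}e^{ixt-\psi_x(t)}.$$

**Lemma 4.** *There are absolute constants $a_0\in(0,1]$ and $C_1$ with the following properties.*

*(i) For $a\le a_0$, there is a $C_1a$-admissible family with $e_x\equiv0$.*

*(ii) For $a\ge1$ and each integer $k\ge1$, there is a $(120a)^k$-admissible family with $|e_x(t)|\le6(20a|t|)^k$ whenever $|t|\le1/(40a)$.*

*Proof.* It suffices to consider $|x|\le3a$. Define

$$\gamma=s(x)\,t\,e^{-t^2},\qquad\Gamma_x(t)=\operatorname{artanh}(\gamma\sin xt)+i\arctan(\gamma\cos xt).$$

Let $t$ be real with $|\gamma|<1$, and put $\alpha=\arctan(\gamma\cos xt)$. Then

$$\cos(xt\pm\alpha)=\cos\alpha\,\cos xt\,(1\mp\gamma\sin xt),\qquad e^{\pm\operatorname{artanh}(\gamma\sin xt)}=\sqrt{\frac{1\pm\gamma\sin xt}{1\mp\gamma\sin xt}}.$$

Multiplying these gives

$$\operatorname{Re}e^{ixt\pm\Gamma_x(t)}=\cos\alpha\,\cos xt\,\sqrt{1-\gamma^2\sin^2xt},\tag{2}$$

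which does not depend on the sign. Moreover, $\Gamma_x(0)=0$, $\Gamma_x'(0)=is(x)$ and $\Gamma_x(-t)=\overline{\Gamma_x(t)}$.

(i) On the strip, $|\sin xt|$ and $|\cos xt|$ are at most $\cosh3$, and $|\gamma|\le Cae^{-(\operatorname{Re}t)^2/2}$. For small $a_0$, both arguments in the definition of $\Gamma_x$ have modulus at most $1/2$. Since $|\operatorname{artanh}y|,|\arctan y|\le2|y|$ for $|y|\le1/2$, we may take $\psi_x=\Gamma_x$.

(ii) Substitute $t=\arcsin y$ with complex $|y|\le1/(20a)$. Then $|t|\le1/(10a)$, $|xt|\le0.3$ and $|\gamma|\le0.11$. Thus $e^{t^2}\Gamma_x(t)$ is holomorphic in $y$ and bounded by $1$. Its Taylor series $\sum_{j\ge1}c_jy^j$ has $|c_j|\le(20a)^j$. The coefficients are continuous in $x$, real for even $j$, and imaginary for odd $j$. Set

$$\psi_x(t)=e^{-t^2}\sum_{j=1}^kc_j\sin^jt .$$

On the strip $|\sin t|\le2$, so $|\psi_x(t)|\le3(40a)^ke^{-(\operatorname{Re}t)^2}$. This proves admissibility. For real $|t|\le1/(40a)$, we have $|\psi_x|,|\Gamma_x|\le1$ and

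$$|\psi_x-\Gamma_x|\le\sum_{j>k}(20a|t|)^j\le(20a|t|)^k.$$

Now (2) gives $|e_x(t)|\le2e\,(20a|t|)^k$. ∎

### 6.2 Data and loss

Let $\nu(u)=e^{-|u|}/2$. Given an $A$-admissible family, define $r_x(u)=\frac1{2\pi}\int e^{-itu}\psi_x(t)\,dt$. This function is real, with $\int r_x=0$ and $\int ur_x(u)\,du=s(x)$. Shifting the contour to the appropriate edge of the strip gives $|r_x|\le A\nu$.

Take $\lambda=1/b$ for class (V) and $\lambda=1$ for class (E). Suppose that $\theta\in(0,1/4]$ satisfies

$$A\le\lambda b\theta/2.\tag{3}$$

For $y=\pm1$, the function $\nu+yr_x/(\lambda b\theta)$ is then a probability density between $\nu/2$ and $3\nu/2$. Its distribution function is strictly increasing and depends continuously on $x$. Hence its quantile function $Q_{x,y}$ is pointwise continuous in $x$.

A sample $z\sim\mathcal D_\pm$ consists of $Z\sim\mathcal N(0,\lambda)$, a count $J\sim\mathrm{Poisson}(\lambda)$, and $J$ pairs $(y_l,U_l)$. Here $y_l$ is a sign of mean $\pm\theta$, $U_l$ is uniform on $(0,1)$, and all draws are independent. Define $f(0,z)=0$ and

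$$f'(w,z)=\sigma_0\Big(\frac xb+Z+\sum_{l=1}^JQ_{x,y_l}(U_l)\Big),\qquad x=\frac{3\mu b\,w}{2\sigma_0},$$

with $\sigma_0$ chosen below. Under $\mathcal D_\pm$, each jump $Q_{x,y_l}(U_l)$ has density $\nu\pm r_x/(\lambda b)\le3\nu/2$.

**Noise.** The bracket has variance at most $4\lambda$. For $\lambda=1/b$, condition (V) therefore holds with $\sigma_0=\sigma\sqrt b/2$. For $\lambda=1$, each jump $Y$ has $\mathbb Ee^{|Y|/2}\le3$, so the centered bracket $\xi_0$ has $\mathbb Ee^{|\xi_0|/2}\le C$. By Jensen's inequality, (E) holds with $\sigma_0=c\sigma$. In both cases, $\lambda\sigma_0^2\ge c\sigma^2$.

**Objective.** We have $F_\pm'(w)=\sigma_0(x\pm s(x))/b$, whose slope lies in $[\mu,2\mu]$. The minimizers are $\mp a\sigma_0/(2\mu b)$. The initial gap is at most $a^2\sigma_0^2/(2\mu b^2)$, which is at most $\sigma^2/\mu$ for all our choices of $a$.

Suppose the laws of the server's observations in the two instances have total variation distance at most $1/2$. Then $\mathbb P_+(\hat w\ge0)+\mathbb P_-(\hat w<0)\ge1/2$. In one of the instances, with probability at least $1/4$,

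$$F(\hat w)-F_*\ge\frac{a^2\sigma_0^2}{8\mu b^2}.\tag{4}$$

**Auxiliary samples.** The two distributions differ only in the rates $\lambda(1\pm\theta)/2$ of the two Poisson label counts. Hence

$$\mathrm{KL}(\mathcal D_+\|\mathcal D_-)\le\log\big(1+\chi^2(\mathcal D_+\|\mathcal D_-)\big)=\frac{4\lambda\theta^2}{1-\theta^2}\le5\lambda\theta^2.\tag{5}$$

**Batches.** The rescaled batch gradient $S=b\tilde h/\sigma_0$ has a positive density $p_\pm$, depending on $x$, with characteristic function

$$\Phi_\pm(t)=\exp\Big(ixt-\frac{\lambda bt^2}2-\frac{\lambda bt^2}{1+t^2}\pm\psi_x(t)\Big).\tag{6}$$

Let $\tau$ be the supremum over $x$ of the total variation distance between the two laws of $|S|$. Equivalently, we may compare the symmetrized laws, whose characteristic functions are $\operatorname{Re}\Phi_\pm$.

### 6.3 Attack mechanisms

For the half attack, split the workers into groups $G_+$ and $G_-$, each of size at most $\lceil m/2\rceil$. Under $\mathcal D_+$, group $G_+$ is benign. A worker in $G_-$ with $|S|=u$ sends the positive sign with probability $p_-(u)/(p_-(u)+p_-(-u))$. Under $\mathcal D_-$, exchange the subscripts $+$ and $-$.

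For every worker, the conditional law of its message given $|S|$ is then the same in both instances. This is also true of the coin attack with $\boldsymbol\kappa=0$. Couple the auxiliary samples, and then couple the messages round by round. By (5) and Pinsker's inequality, under either attack the total variation distance between the server's observations is at most

$$\sqrt{5n\lambda\theta^2/2}+N\tau.\tag{7}$$

**Proof of Theorem 1.** For a small absolute constant $c_0$, choose

$$\lambda\theta^2=\frac{c_0^2}{n+\lambda b^2+bT\|\boldsymbol\kappa\|^2},\qquad a=\frac{\lambda b\theta}{2C_1}.$$

For the half attack, put $\boldsymbol\kappa=0$ in this formula. Then $\theta\le\lambda b\theta\le c_0$ and $a\le a_0$. The family of Lemma 4(i) satisfies (3), and (6) gives $\tau=0$. For the half attack, (7) is therefore at most $1/2$.

Under the coin attack, the rescaled message of worker $j$ has density

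$$q_\pm(u)=\tfrac{1+\kappa_j}2\,p_\pm(u)+\tfrac{1-\kappa_j}2\,p_\pm(-u).$$

Since $\tau=0$, the difference $p_+-p_-$ is odd, and so $q_+-q_-=\kappa_j(p_+-p_-)$. Also, $q_-(u)\ge p_-(u)/2$ if $\kappa_j\ge0$, and $q_-(u)\ge p_-(-u)/2$ otherwise. By data processing and (5),

$$\mathrm{KL}(q_+\|q_-)\le\chi^2(q_+\|q_-)\le2\kappa_j^2\,\chi^2(p_+\|p_-)\le2\kappa_j^2\big(e^{5\lambda b\theta^2}-1\big)\le20\kappa_j^2\lambda b\theta^2 .$$

This holds at every query point. The chain rule bounds the divergence between the server's observations by $20\lambda\theta^2(n+bT\|\boldsymbol\kappa\|^2)\le20c_0^2$. Their total variation distance is thus at most $1/2$.

For both attacks, (4) gives excess loss at least $c(\lambda\sigma_0^2)(\lambda\theta^2)/\mu$. Since $\lambda b^2=\beta$, this is the claimed bound. ∎

**Proof of Theorem 2.** Take $\lambda=1$ and

$$\theta=\frac1{8\sqrt{n+1}},\qquad k=\Big\lceil\frac{12\log N}{\log b}\Big\rceil,\qquad a=\frac1{240}\Big(\frac b{\sqrt{n+1}}\Big)^{1/k}.$$

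Since $12\le k\le13\log N/\log b$, it suffices to prove a lower bound of $ca^2\sigma^2/(\mu b^2)$. If $a<1$, this follows from Theorem 1. Assume $a\ge1$, so that $b\ge240^k$, and use Lemma 4(ii). Condition (3) holds because $(120a)^k=2^{-k}b/\sqrt{n+1}\le b\theta/2$.

For $|x|\ge3a$ the batch laws coincide, so let $|x|<3a$. For every real $t$,

$$|\operatorname{Re}\Phi_+(t)-\operatorname{Re}\Phi_-(t)|\le6(40a|t|)^ke^{-bt^2/2}.$$

For $|t|\le1/(40a)$ this follows from Lemma 4(ii), and for larger $|t|$ from $|\Phi_\pm(t)|\le e^{-bt^2/2}$. The $k$-th absolute moment of a standard Gaussian is at most $k^{k/2}$. By Fourier inversion, the symmetrized densities therefore differ pointwise by at most $3\eta/\sqrt b$, where $\eta=(40a\sqrt{k/b})^k$.

Both laws have second moment at most $9a^2+4b\le13b$. Splitting the line at $|u|=\eta^{-1/3}\sqrt b$ and applying Markov's inequality to the tails gives

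$$\tau\le\tfrac12\big(6\eta^{2/3}+26\eta^{2/3}\big)=16\eta^{2/3}.$$

Now $40a\le b^{1/12}$ and $\sqrt k\le b^{1/6}$, so $\eta\le b^{-k/4}\le N^{-3}$. Thus (7) is at most $0.2+16/N<1/2$, and (4) completes the proof. ∎

### 6.4 Discussion

Each of the three terms in Theorem 1 is attained after a burn-in. Theorem 3 attains $\beta$. One pass of SGD on the auxiliary data attains $n$ [21]. If $\boldsymbol\kappa\neq0$ is known, then $\sum_j\kappa_jh_j/\|\boldsymbol\kappa\|^2$ is an unbiased gradient estimate with variance at most $(\|\nabla F\|^2+2\sigma^2/b)/\|\boldsymbol\kappa\|^2$. SGD with this estimate attains $bT\|\boldsymbol\kappa\|^2$, again by [21]. In this sense, $\|\boldsymbol\kappa\|^2$ is the effective number of workers under the coin attack.

The analysis in [1] treats the auxiliary gradient as conditionally unbiased in every round. This corresponds to an unlimited supply of auxiliary samples, for which our floor vanishes. As in [1], we require convexity of $F$ but not of each sample loss.

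Our lower bounds extend to any attack model that contains the sign attacks used here. Our upper bounds do not cover attackers who also change magnitudes. The constant in class (E) and the convergence time in class (G) come from compactness arguments and are not explicit.

## 7 Conclusion

For smooth strongly convex learning with a fixed batch size, we found the optimal error floor against a sign-flipping majority in three noise classes. With finite auxiliary data, the nonzero-mean condition of ByGARS++ cannot be removed by any algorithm for finite-variance or sub-exponential noise. For sign attacks with sub-Gaussian noise and $b\ge9$, a different algorithm needs neither that condition, nor stationarity, nor auxiliary data. An efficient estimator, the sub-Gaussian rate, and the smallest batch size that removes the floor remain open.

## A Proof of Lemma 1

We use two classical results.

**Cartan's theorem for four functions** ([16]; see [17] and [19, Ch. VIII]). Consider a sequence of quadruples $(u_1,\dots,u_4)$ of zero-free holomorphic functions in the unit disc with $\sum u_j=0$. Along a subsequence, the indices form either one C-class or two C-classes of size two. A set $I$ is a *C-class* if, for some $k\in I$, the ratios $u_j/u_k$ with $j\in I$ are locally uniformly bounded and $\sum_{j\in I}u_j/u_k\to0$ locally uniformly. (The counterexample in [17] concerns five or more functions.)

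**Minimum modulus theorem** ([20, Ch. I, Theorem 11]). Let $g$ be holomorphic on $|\zeta|\le2e\rho$ with $g(0)=1$, and let $0<h\le1$. On $|\zeta|\le\rho$, outside discs whose radii sum to at most $4h\rho$,

$$\log|g|\ge-\Big(2+\log\frac{3e}{2h}\Big)\log\max_{|\zeta|=2e\rho}|g|.$$

Suppose Lemma 1 is false. Then there is a sequence of examples, indexed by $\ell\to\infty$, with

$$\log\delta\ge\ell\Big(1+\frac{\log^2B}{\log(1/\eta)}\Big).\tag{8}$$

We suppress the index and pass to subsequences freely. Constants may depend on the sequence but not on $\ell$. The Schwarz lemma gives $|H_j(\zeta)|\le B|\zeta|$ and $\delta\le2B$, so both $\delta$ and $B$ tend to infinity. Write $\|g\|_\rho=\sup_{|\zeta|<\rho}|g(\zeta)|$ and $D=e^{H_1}+e^{H_2}-e^{H_3}-e^{H_4}$.

**Step 1: Choosing two radii.** Let $\rho_p=\delta^{-p/8}$ for $p=0,\dots,4$. We may assume that each ratio $\|H_i-H_j\|_{\rho_p}/\log B$ is either bounded or tends to infinity. For each $p$, boundedness defines a partition of $\{1,2,3,4\}$ into *groups*, and the partitions become coarser as $p$ increases. Such a chain has at most four distinct members, so two consecutive partitions agree. Call their radii $R>r$. Then

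$$R/r=\delta^{1/8},\qquad r\ge\delta^{-1/2}\ge(2B)^{-1/2}.$$

For indices in the same group, $\|H_i-H_j\|_R=O(\log B)$. For indices in different groups, $\|H_i-H_j\|_r/\log B\to\infty$.

We call a sequence $g$ of holomorphic functions on the unit disc

- *moderate* if $\|g\|_{cR}\le B^C$,
- *substantial* if $\|g\|_{3r}\ge B^{-C}$,
- *tiny* if $\|g\|_{c/B}\le B^C\sqrt\eta$,

in each case for some constants $c\in(0,1]$ and $C$. Moderate sequences are closed under sums and products, and under differentiation by Cauchy's estimate. Tiny sequences are closed under sums, differentiation, and multiplication by moderate sequences or by $e^{\pm H_j}$.

The sequence $D$ is tiny. Indeed, $D((y+y^{-1})/(2B))$ is bounded by $\eta$ on $|y|=1$ and by $4e^5$ on $|y|=9$. The three circles theorem bounds it by $(4e^5\eta)^{1/2}$ on $|y|=3$. The image of this circle is an ellipse enclosing $|\zeta|\le1/B$, and the maximum principle applies.

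**Step 2: A moderate tiny sequence satisfies $\|g\|_{3r}\le B^{C-\ell/20}$.** Apply the three circles theorem with radii $c/B<3r<cR$. For large $\ell$, the inner circle has weight

$$\vartheta=\frac{\log(cR/(3r))}{\log(RB)}\ge\frac{\log\delta}{10\log B}.$$

By (8), $\|g\|_{3r}\le B^C\eta^{\vartheta/2}\le B^{C-\ell/20}$. In particular, $g$ is not substantial along any subsequence.

**Step 3: A Wronskian bound.** Let $A_1,A_2$ be moderate and substantial, and let $H=H_i-H_j$ for indices in different groups. We claim that the moderate sequence

$$W=A_1'A_2-A_1A_2'+A_1A_2H'$$

is substantial along a subsequence. If not, $\|W\|_{3r}$ tends to zero faster than every fixed power of $1/B$.

Choose $|\zeta_0|<3r$ with $|A_1(\zeta_0)|\ge B^{-C}$. Apply the minimum modulus theorem to $A_1(\zeta_0+\cdot)/A_1(\zeta_0)$ with $\rho=6r$ and $h=1/192$. The required disc lies in $|\zeta|<cR$ because $R/r\to\infty$. We obtain $|A_1|\ge B^{-O(1)}$ on $|\zeta|\le3r$, outside discs of total radius at most $r/8$. The same holds for $A_2$. All these discs together have total diameter at most $r/2$, so some circle centered at $0$ with radius in $(2r,3r)$ avoids them.

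On this circle, $\log|A_1/A_2|=O(\log B)$, and

$$\frac{A_1'}{A_1}-\frac{A_2'}{A_2}+H'=\frac W{A_1A_2}=o(1).$$

Integrating along arcs and taking real parts shows that $\operatorname{Re}H$ varies by $O(\log B)$ on the circle. Its mean there is $\operatorname{Re}H(0)=0$, so $|\operatorname{Re}H|=O(\log B)$. The Borel–Carathéodory inequality gives $\|H\|_r=O(\log B)$. This contradicts the choice of different groups and proves the claim.

**Step 4: There is only one group.** Consider a sum $E=\sum_{i=1}^kA_ie^{H_{j_i}}$, where the indices $j_i$ lie in distinct groups and all $A_i$ are moderate and substantial. We show by induction on $k$ that $E$ is not tiny along any subsequence.

For $k=1$, apply Step 2 to $A_1=Ee^{-H_{j_1}}$. For $k>1$, if $E$ is tiny, then so is

$$A_kE'-(A_k'+A_kH_{j_k}')E=\sum_{i<k}\big(A_i'A_k-A_iA_k'+A_iA_k(H_{j_i}-H_{j_k})'\big)e^{H_{j_i}}.$$

By Step 3, all the new coefficients are moderate and substantial along a further subsequence. This contradicts the induction hypothesis.

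Now suppose there are at least two groups. Choose a representative $j(I)$ of each group $I$ and write

$$D=\sum_IA_Ie^{H_{j(I)}},\qquad A_I=\sum_{i\in I}\pm e^{H_i-H_{j(I)}},$$

with the signs of $D$. Each $A_I$ is moderate. We have $|A_I(0)|\ge1$ unless $I$ consists of one index from $\{1,2\}$ and one from $\{3,4\}$. In that case $|A_I'(0)|\ge\delta$, so $\|A_I\|_{3r}\ge3r\delta\ge1$. Every $A_I$ is therefore substantial, which contradicts the fact that $D$ is tiny.

**Step 5: Applying Cartan's theorem.** Since there is one group, $A=De^{-H_1}$ is moderate as well as tiny. By Step 2, $\|A\|_{3r}\to0$. Evaluate the four functions

$$1-A,\qquad e^{H_2-H_1},\qquad-e^{H_3-H_1},\qquad-e^{H_4-H_1}$$

at $r\zeta$, and call the results $u_1(\zeta),\dots,u_4(\zeta)$. For large $\ell$, they are zero-free in the unit disc and sum to zero. Their values at $0$ are $1,1,-1,-1$, and

$$u_j'(0)/u_j(0)=r\big(H_j'(0)-H_1'(0)\big)+o(1).$$

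Apply Cartan's theorem. Evaluation at $0$ shows that the C-class containing $1$ also contains some $j\in\{3,4\}$. For a suitable $k$, the ratios $u_1/u_k$ and $u_j/u_k$ are locally uniformly bounded and have modulus $1$ at $0$. By Cauchy's estimate, their logarithmic derivatives at $0$ are bounded. Subtracting them gives

$$r\,|H_1'(0)-H_j'(0)|=O(1).$$

The left side is at least $r\delta\ge\delta^{1/2}$, which tends to infinity. This contradiction proves Lemma 1. ∎
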